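\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\fd}{\mathfrak{d}}

\title{Graphon Quantum Filtering on Arbitrary Weighted Graphs:\\ Sharp Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
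\maketitle

\begin{abstract}
We study continuously observed quantum particles coupled by a Hilbert--Schmidt pair interaction on a graph with arbitrary real weights. The one-particle operators are bounded, the detection is homodyne or counting with any efficiency, and the initial state is either a product or is compared with pure states. We bound the distance between the conditional state and the graphon filtering system by an explicit functional of the graph and the graphon. For every graph and every graphon, an Ising qubit model attains this bound up to constants. This yields a necessary and sufficient condition for chaos to propagate uniformly in the initial data. When the degrees are uniformly integrable, the condition is convergence in cut norm. We deduce optimal rates for sparse random graphs, regular graphs and power-law chains.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

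\section{Introduction}

Continuous observation of a quantum system produces a random conditional state, governed by Belavkin's filtering equation. For $N$ interacting particles the size of this equation is exponential in $N$, so one wishes to replace it by $N$ one-particle filters. Kolokoltsov \cite{Kol21,Kol22} justified this replacement when all pairs interact with the same strength. If the strengths are instead the weights $\xi_{ij}$ of a graph, the Hamiltonian is
\begin{equation}\label{eq:HN}
\mathbf H^N=\sum_{i=1}^N\tilde H_i+\frac1N\sum_{i<j}\xi_{ij}A_{ij},
\end{equation}
and the particles are no longer exchangeable. For this situation Amini, Amini, Chalal and Guo \cite{AACG} studied the graphon quantum filtering system, indexed by $u\in I=[0,1]$:
\begin{align}
\dd\gamma_{t,u}&=-\ii\Big[\tilde H+\int_Iw(u,v)A^{\E[\gamma_{t,v}]}\dd v,\ \gamma_{t,u}\Big]\dd t+\Big(L\gamma_{t,u}L^\dagger-\tfrac12\{L^\dagger L,\gamma_{t,u}\}\Big)\dd t\nonumber\\
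&\quad+\sqrt\eta\,\Big(L\gamma_{t,u}+\gamma_{t,u}L^\dagger-\tr\big((L+L^\dagger)\gamma_{t,u}\big)\gamma_{t,u}\Big)\dd W^u_t.\label{eq:graphon}
\end{align}
Let $w^N$ be the step kernel of the graph, and let $\mathcal E_N(t)$ be the expected infidelity between the state of a particle and its limit, averaged over the particles. Their propagation of chaos theorem states that
\begin{equation}\label{eq:old}
\mathcal E_N(t)\le e^{Ct}\Big(\mathcal E_N(0)+\|w^N-w\|_\square+O(N^{-1/2})\Big).
\end{equation}
It assumes a dense graph, a blockwise constant graphon $w$, a pure initial state that is symmetric within each block, and perfect homodyne detection. They close by raising three extensions: general non-exchangeable systems, sparse graphs, and counting detection with a non-unitary $L$. We treat all three, and we determine for which graphs the limit holds and how large the error can be.

\paragraph*{Primary contributions.}
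We keep the operator hypotheses of \cite{AACG}: $\tilde H$ and $L$ are bounded and $A$ is Hilbert--Schmidt, on a separable Hilbert space. The weights form an \emph{arbitrary} real symmetric matrix with zero diagonal. There is no condition on their signs, their sizes or the degrees. The kernel $w$ is any graphon, or more generally any symmetric kernel such that $|w|$ acts boundedly on $L^2(I)$. The initial state is a product of possibly different mixed states, or it is arbitrary and the states $\gamma_{0,u}$ are pure. Let $I_1,\dots,I_N$ be the partition of $I$ into equal intervals, and put
\begin{equation}\label{eq:DS}
\begin{aligned}
\Delta_N(\xi,w)&:=\max_{x\in[-1,1]^N}\int_I1\wedge\Big|\sum_{j=1}^Nx_j\int_{I_j}(w^N-w)(u,v)\,\dd v\Big|^2\dd u,\\
\Sigma_N(w)&:=\int_I1\wedge\sum_{j=1}^N\Big(\int_{I_j}w(u,v)\,\dd v\Big)^2\dd u.
\end{aligned}
\end{equation}

Our first result, Theorem~\ref{thm:main}, gives
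\begin{equation}\label{eq:new}
\sup_{t\le T}\mathcal E_N(t)\le C\big(\mathcal E_N(0)+\Delta_N(\xi,w)+\Sigma_N(w)\big)
\end{equation}
for homodyne and counting detection and for every $\eta\in[0,1]$. Here each limiting filter reads the measurement record of its particle, and $C$ does not depend on the graph, the dimension, $\tilde H$, $L$ or $\eta$. In the homodyne case the estimate also holds when the limiting filters are driven by the innovations, as in \cite{AACG}, with $C$ then depending on $\|L\|$. The theorem covers $k$-particle marginals and stopping times as well. For a graphon one has $\Delta_N\le4\|w^N-w\|_\square$ and $\Sigma_N\le1/N$. Thus, up to the value of the constant, \eqref{eq:new} contains \eqref{eq:old} and improves $N^{-1/2}$ to $N^{-1}$.

Our second result, Theorem~\ref{thm:lower}, is a matching lower bound for \emph{every} pair $(\xi,w)$. In one fixed qubit model there are initial data with $\mathcal E_N(0)=0$ and $\sup_{t\le T}\mathcal E_N(t)\ge c(\Delta_N+\Sigma_N)$. Hence chaos propagates for all models, uniformly in the initial data described above, if and only if $\Delta_N\to0$. With uniformly integrable degrees this is equivalent to convergence in cut norm (Corollary~\ref{cor:iff}).

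The main obstacle is that the field created by $w^N-w$ is a sum of operators evaluated in an entangled state, and its coefficients need not be small in absolute value. We bound this field by a linear combination of Hilbert space vectors which do not depend on the particle that feels it (Lemma~\ref{lem:comm}). A Grothendieck inequality for the truncated square $1\wedge s^2$ then replaces the vectors by scalars (Lemma~\ref{lem:GT}). The truncation is what removes all assumptions on the graph.

\paragraph*{Related literature.}
The theory on the complete graph is surveyed in \cite{Kol26}, and wave functions in $L^2(\mathbb R^d)$ are treated in \cite{BGH}. In finite dimension, Guo \cite{Guo} handles mixed states and inefficient homodyne detection. For product data he obtains the trace-norm rate $N^{-1/4}$, and $N^{-1/2}$ when the one-particle state is faithful. Kar \cite{Kar} proves the rate $N^{-1/2}$ and a central limit theorem for pure product data in finite dimension. These works concern homogeneous interactions. They include some settings that we do not cover, such as multiplication potentials \cite{BGH,Kol26} and symmetric correlated data with a mixed limit \cite{Guo}. For closed systems, a mean-field limit on lattices of high dimension is proved in \cite{FPP}. For classical particles on graphs see \cite{BCW,JPS,OR}; Grothendieck inequalities were used in that context in \cite{Cop,CLP}.

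Several of our tools come from earlier work. The counting method is due to Pickl \cite{Pickl,KP}. Adding an unobserved noise to complete the measurement appears in \cite{MvH,AACG}. Guo \cite{Guo} combines it with purification, and he recovers the coupling by innovations through a one-particle stability argument, as we do. Kar \cite{Kar} represents the linear filter in a tensor product that includes the records. Lemma~\ref{lem:GT} is a quantitative form of the factorization theory of Nikishin and Maurey \cite{Nik,Mau}. Its proof joins their exhaustion argument to the truncation proof of Grothendieck's inequality \cite[Chapter~1]{DJT}.

\paragraph*{Organization.}
Section~\ref{sec:pre} collects facts on filters, fidelity and kernels. Sections~\ref{sec:N} and~\ref{sec:MF} construct the particle system and its limit. Section~\ref{sec:chaos} proves the upper and lower bounds, Section~\ref{sec:app} gives applications, and Section~\ref{sec:end} lists open questions. Two auxiliary lemmas are proved in the appendices.

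\paragraph*{Notation and conventions.}
Throughout, $T>0$ is fixed, $\HH$ is a separable complex Hilbert space, and $\mathcal S(\HH)$ is its set of density operators. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Inner products are linear in the second variable. The subscripts in $L_j$ and $A_{ij}$ name the particles on which an operator acts. The \emph{reduced operator} of a vector $x$ on a tensor factor is the partial trace of $|x\rangle\langle x|$ over the other factors. We write $i(u)=i$ for $u\in I_i$, and $a\wedge b=\min(a,b)$. The constants $C$ and $c$ may change from one occurrence to the next.

\section{Preliminaries}\label{sec:pre}

\subsection{Quantum filtering}\label{sec:QF}

Let $\tilde H=\tilde H^\dagger$ and $L$ be bounded operators on $\HH$, and let $\eta\in[0,1]$. Put
\[
\ell=\sqrt\eta\,L,\qquad R'=\sqrt{1-\eta}\,L,\qquad \mathcal L(\rho)=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\}.
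\]
Under a reference measure $\QQ$, the record $Y$ is a standard Wiener process (homodyne detection) or a Poisson process of rate one (counting detection). We treat both cases at once by setting
\[
\begin{array}{l|l|l|l|l}
&M_t&\mathcal R(\rho)&R&G\\\hline
\text{homodyne}&Y_t&\ell\rho+\rho\ell^\dagger&\ell&-\ii\tilde H-\frac12L^\dagger L\\
\text{counting}&Y_t-t&\ell\rho\ell^\dagger-\rho&\ell-1&-\ii\tilde H-\frac12L^\dagger L+\ell-\frac12
\end{array}
\]
In both cases
\begin{equation}\label{eq:cons}
G+G^\dagger+R^\dagger R+R'^\dagger R'=0.
\end{equation}
Let $(h_t)$ be a norm-continuous family of bounded self-adjoint operators and let $\gamma_0\in\mathcal S(\HH)$. The linear filtering equation
\begin{equation}\label{eq:lin}
\dd\vartheta_t=\big(-\ii[\tilde H+h_t,\vartheta_t]+\mathcal L(\vartheta_t)\big)\dd t+\mathcal R(\vartheta_{t-})\,\dd M_t,\qquad\vartheta_0=\gamma_0,
\end{equation}
has bounded coefficients, hence a unique solution among Hilbert--Schmidt operators.

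This solution has a vector representation. Let $Z$ be a Wiener process independent of $Y$, and let $\E_Z$ denote integration over $Z$. Let $\varphi_0\in\HH\otimes\HH$ have reduced operator $\gamma_0$ on the first factor. We call this factor \emph{physical}, and the operators of the model act on it. Solve
\begin{equation}\label{eq:vec}
\dd\varphi_t=\dd\Lambda\,\varphi_t-\ii h_t\varphi_t\,\dd t,\qquad\text{where}\quad\dd\Lambda\,X_t:=GX_t\,\dd t+RX_{t-}\,\dd M_t+R'X_t\,\dd Z_t.
\end{equation}
All moments of $\sup_t\|\varphi_t\|$ are finite. The bracket $\dd[M]$ equals $\dd t$ in the homodyne case and $\dd t+\dd M$ in the counting case. It\^o's formula and uniqueness in \eqref{eq:lin} therefore give
\begin{equation}\label{eq:rep}
\vartheta_t=\E_Z\big[\tr_2|\varphi_t\rangle\langle\varphi_t|\big].
\end{equation}
So $\vartheta$ is positive and right-continuous in trace norm, and $\tr\vartheta_t$ is a martingale of mean one by \eqref{eq:cons}.

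The \emph{filter} is $\gamma_t[Y]:=\vartheta_t/\tr\vartheta_t$. In the counting case $\vartheta$ may be absorbed at $0$, after which we set $\gamma_t[Y]=\gamma_0$. The physical law of the record is $\tr(\vartheta_T)\,\QQ$. By the formulas of It\^o and Girsanov, under this law the filter solves Belavkin's equation (see \cite{BB,Kol26}). In the homodyne case this equation reads
\begin{equation}\label{eq:bel}
\dd\gamma_t=\big(-\ii[\tilde H+h_t,\gamma_t]+\mathcal L(\gamma_t)\big)\dd t+\big(\mathcal R(\gamma_t)-\gamma_t\tr\mathcal R(\gamma_t)\big)\dd W_t,
\end{equation}
where the innovation $W_t=Y_t-\int_0^t\tr\mathcal R(\gamma_s)\,\dd s$ is a Wiener process. In the counting case $Y$ has intensity $\eta\tr(L\gamma_{t-}L^\dagger)$, and at each count the state jumps to $L\gamma_{t-}L^\dagger/\tr(L\gamma_{t-}L^\dagger)$.

\subsection{Fidelity}

For two states put $\mathrm F(\rho,\gamma)=\|\sqrt\rho\sqrt\gamma\|_1^2$ and $\fd=\sqrt{1-\mathrm F}$. If $\gamma$ is pure, then $\fd^2(\rho,\gamma)=1-\tr(\rho\gamma)$ is the counting functional used in \cite{AACG}. We need the Fuchs--van de Graaf inequalities \cite{FvG} in the form
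\begin{equation}\label{eq:F1}
\fd^2(\rho,\gamma)\le\|\rho-\gamma\|_1\le2\,\fd(\rho,\gamma).
\end{equation}
By Uhlmann's theorem \cite{Uhl}, the overlap of two purifications is at most $\sqrt{\mathrm F}$ in modulus. Hence, if vectors $x,y$ have reduced operators $\|x\|^2\rho$ and $\|y\|^2\gamma$, then
\begin{equation}\label{eq:F2}
\|x\|\,\fd(\rho,\gamma)\le\operatorname{dist}(x,\mathbb Cy)\le\|x-y\|.
\end{equation}
Finally, the Bures metric $(2-2\sqrt{\mathrm F})^{1/2}$ lies between $\fd$ and $\sqrt2\,\fd$, and $\mathrm F$ is multiplicative. Thus
\begin{equation}\label{eq:F3}
\fd^2(\rho,\gamma')\le4\fd^2(\rho,\gamma)+4\fd^2(\gamma,\gamma'),\qquad\fd^2\Big(\bigotimes_l\gamma_l,\bigotimes_l\gamma_l'\Big)\le\sum_l\fd^2(\gamma_l,\gamma'_l).
\end{equation}

\subsection{Graphon theory}

For $w\in L^1(I^2)$ let $\mathcal T_wf(u)=\int_Iw(u,v)f(v)\,\dd v$ and $\|w\|_\square=\sup_{B,B'}|\int_{B\times B'}w|$. We call a real symmetric $w\in L^1(I^2)$ \emph{admissible} if
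\[
\kappa:=\|\mathcal T_{|w|}\|_{L^2\to L^2}<\infty.
\]
Square-integrable symmetric kernels are admissible, and a graphon ($0\le w\le1$) has $\kappa\le1$. After a change on a null set we may assume that $w(u,\cdot)\in L^1(I)$ for every $u$.

The step kernel of a matrix $\xi$ is $w^N(u,v)=\xi_{i(u)i(v)}$. Put
\[
w_j(u)=\int_{I_j}w(u,v)\,\dd v,\qquad D_j(u)=\frac{\xi_{i(u)j}}N-w_j(u),\qquad\nu(u)^2=\sum_jw_j(u)^2.
\]
Then \eqref{eq:DS} reads $\Delta_N=\max_x\int_I1\wedge|D(u)\cdot x|^2\dd u$ and $\Sigma_N=\int_I1\wedge\nu^2$. We have
\begin{equation}\label{eq:basic}
\Delta_N(\xi,w)\le4\|w^N-w\|_\square,\qquad\Sigma_N(w)\le\frac{\|w\|_{L^2}^2}N,\qquad\lim_{N\to\infty}\Sigma_N(w)=0.
\end{equation}
The first bound follows from $1\wedge s^2\le|s|$ and $\|\mathcal T_k\|_{L^\infty\to L^1}\le4\|k\|_\square$ \cite[Lemma~8.11]{Lov}. The second is the Cauchy--Schwarz inequality. The limit holds for every integrable $w$ by dominated convergence, since $\nu(u)^2\le\|w(u,\cdot)\|_{L^1}\max_j|w_j(u)|\to0$.

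The next lemma says that the scalars $x_j$ in $\Delta_N$ may be replaced by vectors. It is proved in Appendix~\ref{app:GT}.

\begin{lemma}[Truncated Grothendieck inequality]\label{lem:GT}
There is a universal constant $K$ with the following property. For all real $D_1,\dots,D_N\in L^1(I)$ and all vectors $z_1,\dots,z_N$ in the unit ball of a Hilbert space,
\[
\int_I1\wedge\Big\|\sum_jD_j(u)z_j\Big\|^2\dd u\le K\max_{x\in[-1,1]^N}\int_I1\wedge|D(u)\cdot x|^2\,\dd u.
\]
\end{lemma}

\section{Observed quantum particles on a weighted graph}\label{sec:N}

\begin{assumption}\label{as:model}
The operators $\tilde H=\tilde H^\dagger$ and $L$ are bounded, $\eta\in[0,1]$, and the detection is homodyne or counting. The interaction $A$ is a self-adjoint Hilbert--Schmidt operator on $\HH\otimes\HH$ that commutes with the exchange of the factors.
\end{assumption}

\begin{assumption}\label{as:graph}
The $N\times N$ matrix $\xi$ is real and symmetric with zero diagonal. The kernel $w$ is admissible.
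\end{assumption}

Random graphs are handled by conditioning on the graph. Let $(\Omega_1,\QQ_1)$ be the path space of the pair $(Y,Z)$. We work on $(\Omega_1^N,\QQ=\QQ_1^{\otimes N})$, with coordinates $(Y^j,Z^j)$. Let $(\mathcal Y_t)$ be the usual filtration generated by all the records $Y^1,\dots,Y^N$. With $\mathbf H^N$ as in \eqref{eq:HN} and $\rho_0^N\in\mathcal S(\HH^{\otimes N})$, solve
\[
\dd\varrho_t=\Big(-\ii[\mathbf H^N,\varrho_t]+\sum_j\mathcal L_j(\varrho_t)\Big)\dd t+\sum_j\mathcal R_j(\varrho_{t-})\,\dd M^j_t,\qquad\varrho_0=\rho_0^N.
\]
The law of the records is $\PP=\tr(\varrho_T)\,\QQ$, and the conditional state is $\rho^N_t=\varrho_t/\tr\varrho_t$. Its marginal on the particles $i_1,\dots,i_k$ is denoted by $\rho_{t,i_1\dots i_k}$. In the homodyne case the innovations
\[
W^i_t=Y^i_t-\int_0^t\tr\mathcal R(\rho_{s,i})\,\dd s
\]
are independent $(\mathcal Y_t)$-Wiener processes under $\PP$, and $\rho^N$ solves the $N$-body Belavkin equation of \cite{AACG} driven by them.

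For the vector representation, let $\KK_0$ be an auxiliary separable Hilbert space. Let $\Psi_0\in(\HH\otimes\HH)^{\otimes N}\otimes\KK_0$ have reduced operator $\rho^N_0$ on the physical factors, and solve
\begin{equation}\label{eq:Psi}
\dd\Psi_t=\sum_j\dd\Lambda^j\,\Psi_t-\ii V\Psi_t\,\dd t,\qquad V=\frac1N\sum_{i<j}\xi_{ij}A_{ij}.
\end{equation}
Here $\dd\Lambda^j$ acts on particle $j$ and uses the noises $(M^j,Z^j)$. As in \eqref{eq:rep}, $\varrho_t$ is the $\E_Z$-average of the reduced operator of $\Psi_t$ on the physical factors.

\section{The limiting graphon filtering system}\label{sec:MF}

For a trace-class operator $\rho$ put $A^\rho=\tr_2(A(1\otimes\rho))$, so that $\|A^\rho\|\le\|A\|\,\|\rho\|_1$. Let $u\mapsto\gamma_{0,u}\in\mathcal S(\HH)$ be measurable. The means of a solution of \eqref{eq:graphon} satisfy
\begin{equation}\label{eq:m}
\partial_tm_{t,u}=-\ii[\tilde H+h_{t,u},m_{t,u}]+\mathcal L(m_{t,u}),\qquad h_{t,u}=\int_Iw(u,v)A^{m_{t,v}}\dd v,\qquad m_{0,u}=\gamma_{0,u}.
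\end{equation}
The labels interact only through these means, so we can solve \eqref{eq:m} first and then treat each label separately. The well-posedness theorem of \cite{AACG} assumes that $L$ is Hilbert--Schmidt and $w$ is bounded. To remove these conditions we use the following lemma, proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
Consider the homodyne filter of Section~\ref{sec:QF}. Let $W$ be a Wiener process in some filtration, and let $\theta,\theta'$ be real progressively measurable processes bounded by $2\|L\|$. Put $Y=W+\int_0^\cdot\theta_s\dd s$ and $Y'=W+\int_0^\cdot\theta'_s\dd s$. Then for $t\le T$ and every stopping time $\tau\le t$,
\[
\E\,\fd^2\big(\gamma_\tau[Y],\gamma_\tau[Y']\big)\le C(T,\|L\|)\int_0^t\E|\theta_s-\theta_s'|^2\dd s.
\]
\end{lemma}

\begin{theorem}[Well-posedness]\label{thm:wp}
Let Assumption~\ref{as:model} hold and let $w$ be admissible. Then \eqref{eq:m} has a unique measurable $\mathcal S(\HH)$-valued solution. In the homodyne case, for every $u$, equation \eqref{eq:bel} with $h_t=h_{t,u}$ and initial state $\gamma_{0,u}$ has a pathwise unique $\mathcal S(\HH)$-valued solution. This solution is strong and has mean $m_{t,u}$. Consequently \eqref{eq:graphon} has a unique strong solution.
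\end{theorem}

\begin{proof}
Given $m$ in the complete space $\mathcal C([0,T];L^2(I;\mathcal S(\HH)))$, define $h$ as in \eqref{eq:m}. For every $u$, the map $t\mapsto h_{t,u}$ is continuous by dominated convergence. Let $\Xi(m)_{\cdot,u}$ solve the linear Lindblad equation with this field. Its propagators preserve states and contract the trace norm, so Duhamel's formula gives
\[
\|\Xi(m)_{t,u}-\Xi(m')_{t,u}\|_1\le2\|A\|\int_0^t\!\int_I|w(u,v)|\,\|m_{s,v}-m'_{s,v}\|_1\,\dd v\,\dd s.
\]
Taking $L^2(I)$ norms shows that $\Xi^n$ has Lipschitz constant at most $(2\kappa\|A\|T)^n/n!$. Hence $\Xi$ has a unique fixed point. It determines $h_{t,u}$, and therefore $m_{t,u}$, for every $u$.

Now fix $u$ and a Wiener process $W$. On the processes $\theta$ of Lemma~\ref{lem:drift} consider the map
\[
\theta\longmapsto\tr\mathcal R\Big(\gamma_\cdot\Big[W+\int_0^\cdot\theta_s\dd s\Big]\Big).
\]
By the lemma and \eqref{eq:F1}, an iterate of this map is a contraction in $L^2$ of time and chance. The unique fixed point is the limit of the iterates started at $0$, so it is adapted to $W$. By It\^o's formula the associated filter solves \eqref{eq:bel}.

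Conversely, let $\gamma$ be a state-valued solution of \eqref{eq:bel}. Put $\theta=\tr\mathcal R(\gamma)$ and $Y=W+\int_0^\cdot\theta_s\dd s$, and let $\dd n=\theta n\,\dd Y$ with $n_0=1$. Then $n\gamma$ solves \eqref{eq:lin}. Thus $\gamma=\gamma[Y]$, and $\theta$ is the fixed point. Finally, $\E\gamma_t$ and $m_{t,u}$ solve the same linear equation.
\end{proof}

For either type of detection, let $\gamma_{t,u}[Y]$ be the filter with field $h_{t,u}$ and initial state $\gamma_{0,u}$. Let $\PP_u$ be the physical law of its record. We place it on the probability space of Section~\ref{sec:N} by setting
\[
\gamma_{t,u}:=\gamma_{t,u}[Y^{i(u)}].
\]
This filter can be computed from the record of the single particle $i(u)$. In the homodyne case we also let $\bar\gamma_{t,u}$ be the solution of \eqref{eq:graphon} driven by the innovation $W^{i(u)}$. This is the coupling used in \cite{AACG}.

\section{Propagation of chaos: arbitrary graphs}\label{sec:chaos}

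We measure the error by
\[
\mathcal E_N(t):=\int_I\E_\PP\,\fd^2\big(\rho_{t,i(u)},\gamma_{t,u}\big)\,\dd u.
\]

\begin{assumption}\label{as:init}
Either $\rho_0^N=\rho_{0,1}\otimes\dots\otimes\rho_{0,N}$, or every $\gamma_{0,u}$ is pure.
\end{assumption}

\begin{remark}
Some restriction of this kind is needed even without interaction. Take qubits with $\tilde H=0$, $A=0$, $L=\sigma_z$ and perfect homodyne detection. Prepare them in independent pairs, each in the state $\frac12(|{+}{+}\rangle\langle{+}{+}|+|{-}{-}\rangle\langle{-}{-}|)$, and let $\gamma_{0,u}$ be maximally mixed. Then $\mathcal E_N(0)=0$. However $\tr(\sigma_z\rho_{t,1})=\tanh(2Y^1_t+2Y^2_t)$, while $\tr(\sigma_z\gamma_{t,u})=\tanh(2Y^1_t)$ for $u\in I_1$.
\end{remark}

\subsection{A counting functional on the space of records}

We first choose purifications. In the product case, identify $\HH\otimes\HH$ with the Hilbert--Schmidt operators, and take $\KK_0=\mathbb C$ and $\Psi_0=\bigotimes_i\sqrt{\rho_{0,i}}$. Fix a strongly dense sequence of unitaries that starts with the identity. Put $\varphi_{0,u}=\sqrt{\gamma_{0,u}}\,O$, where $O$ is the first unitary in the sequence such that
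\[
1-\big|\tr\big(\sqrt{\rho_{0,i(u)}}\sqrt{\gamma_{0,u}}\,O\big)\big|^2\le2\,\fd^2(\rho_{0,i(u)},\gamma_{0,u}).
\]
Such an $O$ exists because $\sup_O|\tr(XO)|=\|X\|_1$, and the identity works when the two states coincide. The choice is measurable in $u$.

In the pure case, write $\gamma_{0,u}=|\psi_u\rangle\langle\psi_u|$ with $\psi_u$ measurable, fix a unit vector $e$, and put $\varphi_{0,u}=\psi_u\otimes e$. Purify $\rho_0^N$ using $\KK_0$, and place $e$ in the second factor of each particle to obtain $\Psi_0$.

Let $\varphi_{t,u}$ solve \eqref{eq:vec} with field $h_{t,u}$, and let $\Psi_t$ solve \eqref{eq:Psi}. We regard these random vectors as deterministic unit vectors:
\[
\varphi_{t,u}\in\KK:=L^2(\Omega_1;\HH\otimes\HH),\qquad\Psi_t\in\mathcal K:=\KK^{\otimes N}\otimes\KK_0.
\]
The reduced operator of $\varphi_{t,u}\in\KK$ on the physical factor is $m_{t,u}$, by \eqref{eq:lin} and \eqref{eq:rep}. Let $p_{t,u}$ be the projection onto $\varphi_{t,u}$ in the factor $i(u)$ of $\mathcal K$, and put
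\[
q_{t,u}=1-p_{t,u},\qquad r_{t,u}=q_{t,u}\Psi_t,\qquad b_t(u)=\|r_{t,u}\|_{\mathcal K}.
\]
Our choice of purifications gives
\begin{equation}\label{eq:b0}
\int_Ib_0(u)^2\,\dd u\le2\,\mathcal E_N(0).
\end{equation}
For $u\in I_i$, the difference between the true interaction and the limiting field is
\[
U_{t,u}=\frac1N\sum_{j\ne i}\xi_{ij}A_{ij}-(h_{t,u})_i.
\]
The first lemma shows that this difference is the only source of growth of $r$. We omit the index $u$.

\begin{lemma}\label{lem:ito}
Let $\tau\le T$ be a $(\mathcal Y_t)$-stopping time with finitely many values, and let $S_t$ be multiplication by the indicator of $\{t<\tau\}$ on $\mathcal K$. Then
\[
\E_\QQ\|r_\tau\|^2=b_0^2+2\int_0^T\operatorname{Im}\big\langle S_tr_t,[U_t,p_t]\Psi_t\big\rangle_{\mathcal K}\,\dd t.
\]
\end{lemma}

\begin{proof}
Let $i=i(u)$, let $\varphi$ be driven by $(Y^i,Z^i)$, and let $\E_i$ denote integration over this pair. Write $\langle\varphi_t|X$ for the partial inner product in the $i$-th copy of $\HH\otimes\HH$. Then $p_tX=\varphi_t\otimes\E_i[\langle\varphi_t|X]$.

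Let $V'$ be the sum of the terms of $V$ that do not involve particle $i$, so that $V=V'+(h_t)_i+U_t$. Apply It\^o's product rule to $\zeta_t=\langle\varphi_t|\Psi_t$. The drift terms coming from $\dd\Lambda^i$ cancel by \eqref{eq:cons}, and we get
\[
\dd\zeta_t=\sum_{j\ne i}\dd\Lambda^j\zeta_t-\ii V'\zeta_t\,\dd t-\ii\langle\varphi_t|U_t\Psi_t\,\dd t+\dd\mathcal M_t,
\]
where $\mathcal M$ is a sum of stochastic integrals against $M^i$ and $Z^i$. All integrands have finite moments. The operator $\E_i$ annihilates $\mathcal M$ and commutes with the integrals against the other noises. Indeed, this is clear for simple integrands and extends by the It\^o isometry. Hence $\chi_t=\E_i\zeta_t$ satisfies
\[
\dd\chi_t=\sum_{j\ne i}\dd\Lambda^j\chi_t-\ii V'\chi_t\,\dd t-\ii\,\E_i[\langle\varphi_t|U_t\Psi_t]\,\dd t.
\]
The processes $\varphi$ and $\chi$ are driven by disjoint sets of noises, so they have no covariation. For $p_t\Psi_t=\varphi_t\otimes\chi_t$ we obtain
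\[
\dd(p_t\Psi_t)=\sum_j\dd\Lambda^j(p_t\Psi_t)-\ii(V-U_t)p_t\Psi_t\,\dd t-\ii p_tU_t\Psi_t\,\dd t.
\]
Subtracting this from \eqref{eq:Psi} gives
\[
\dd r_t=\sum_j\dd\Lambda^jr_t-\ii Vr_t\,\dd t-\ii[U_t,p_t]\Psi_t\,\dd t.
\]
By \eqref{eq:cons} and $V=V^\dagger$, the first two terms contribute only a martingale to $\|r_t\|^2$. Optional stopping concludes the proof.
\end{proof}

Fix an orthonormal basis $(e_a)$ of $\HH$ and put $E^{ac}=|e_a\rangle\langle e_c|$. Expand $A=\sum_{a,c}E^{ac}\otimes A^{ac}$. The series converges in Hilbert--Schmidt norm, and $\sum_{a,c}\|A^{ac}\|_2^2=\|A\|_2^2$. Define
\begin{equation}\label{eq:y}
y_{t,j}:=\big(A^{ac}_j\Psi_t\big)_{a,c}\in\bigoplus_{a,c}\mathcal K,\qquad\text{so that}\qquad\|y_{t,j}\|\le\|A\|_2.
\end{equation}
These vectors do not depend on $u$, which will allow us to apply Lemma~\ref{lem:GT}.

\begin{lemma}\label{lem:comm}
Let $S$ be multiplication by the indicator of an event. For all $t$ and $u$,
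\[
\big|\big\langle Sr_{t,u},[U_{t,u},p_{t,u}]\Psi_t\big\rangle_{\mathcal K}\big|\le2\,b_t(u)\,g_t(u),
\]
where
\[
g_t(u):=\Big\|\sum_jD_j(u)y_{t,j}\Big\|+3\|A\|_2\,\nu(u)+7\|A\|\,(\mathcal T_{|w|}b_t)(u).
\]
\end{lemma}

\begin{proof}
Fix $t$ and $u\in I_i$, and drop them from the notation. Split $U=U_1+U_2$ with
\[
U_1=\sum_{j\ne i}D_jA_{ij},\qquad U_2=\sum_{j\ne i}w_jA_{ij}-h_i.
\]

\paragraph*{Estimate of $U_1$.}
Separate the physical factor by writing $\KK=\HH\otimes\KK'$ and $\varphi=\sum_ce_c\otimes\varphi^c$. Since $E^{ac}\varphi=e_a\otimes\varphi^c$, we have on the $i$-th factor
\[
\sum_{a,c}(E_i^{ac}p)(E_i^{ac}p)^\dagger=1_\HH\otimes\sum_c|\varphi^c\rangle\langle\varphi^c|\le1.
\]
So $(X^{ac})\mapsto\sum_{a,c}E_i^{ac}pX^{ac}$ is a contraction from $\bigoplus_{a,c}\mathcal K$ to $\mathcal K$. Let $O$ be either $1$ or $Sq$. Then $\|O\|\le1$, and both $p$ and $O$ commute with $A^{ac}_j$ for $j\ne i$. Therefore
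\[
U_1pO\Psi=\sum_{a,c}E_i^{ac}pO\sum_{j\ne i}D_jA_j^{ac}\Psi.
\]
Since $\xi_{ii}=0$, we have $|D_i|=|w_i|\le\nu$. It follows that
\begin{equation}\label{eq:U1}
\|U_1pO\Psi\|\le\Big\|\sum_{j\ne i}D_jy_j\Big\|\le\Big\|\sum_jD_jy_j\Big\|+\|A\|_2\,\nu.
\end{equation}

\paragraph*{Estimate of $U_2$.}
Let $\Gamma_j$ be the reduced operator of $\Psi$ on the $j$-th copy of $\KK$. Let $P_j$ be the projection onto a unit eigenvector of $\Gamma_j$ for its largest eigenvalue, and let $\mu_j$ be the reduced operator of that eigenvector on the physical factor. Put $Q_j=1-P_j$ and $\epsilon_j=\|Q_j\Psi\|$. By the choice of $P_j$, we have $\epsilon_j\le b(v)$ for all $v\in I_j$. Comparing both $P_j$ and $|\varphi_v\rangle\langle\varphi_v|$ with $\Gamma_j$ through \eqref{eq:F1} gives
\begin{equation}\label{eq:mu}
\|\mu_j-m_v\|_1\le2\epsilon_j+2b(v)\le4b(v),\qquad v\in I_j.
\end{equation}
With $X_j=A_{ij}-A_i^{\mu_j}$ we can write
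\begin{equation}\label{eq:split}
U_2=\sum_{j\ne i}w_jX_j-w_iA_i^{\mu_i}+\sum_j\int_{I_j}w(u,v)A_i^{\mu_j-m_v}\dd v.
\end{equation}
Let $\Phi$ be $p\Psi$ or $q\Psi$, so that $\|Q_j\Phi\|\le\epsilon_j$ for $j\ne i$. Since $P_jX_jP_j=0$, we have $X_j=X_jQ_j+F_j$ with $F_j=Q_jA_{ij}P_j$. The first part satisfies $\|X_jQ_j\Phi\|\le2\|A\|\epsilon_j$. For distinct $j,l\ne i$, the projection $Q_l$ commutes with $F_j$, so
\[
|\langle F_j\Phi,F_l\Phi\rangle|=|\langle F_jQ_l\Phi,F_lQ_j\Phi\rangle|\le\|A\|^2\epsilon_j\epsilon_l.
\]
Hence $\|\sum_{j\ne i}w_jF_j\Phi\|\le\|A\|\big(\nu+\sum_j|w_j|\epsilon_j\big)$. Moreover $\sum_j|w_j|\epsilon_j\le\mathcal T_{|w|}b(u)$. Inserting these bounds and \eqref{eq:mu} into \eqref{eq:split}, we get
\begin{equation}\label{eq:U2}
\|U_2\Phi\|\le2\|A\|\,\nu+7\|A\|\,\mathcal T_{|w|}b(u).
\end{equation}

\paragraph*{Conclusion.}
We have $[U,p]=qUp-pUq$ and $r=q\Psi$. By \eqref{eq:U1}, \eqref{eq:U2} and $\|A\|\le\|A\|_2$,
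\begin{align*}
|\langle Sq\Psi,qUp\Psi\rangle|&\le b(u)\big(\|U_1p\Psi\|+\|U_2p\Psi\|\big)\le b(u)g(u),\\
|\langle Sq\Psi,pUq\Psi\rangle|&\le|\langle U_1pSq\Psi,q\Psi\rangle|+b(u)\|U_2q\Psi\|\le b(u)g(u).\qedhere
\end{align*}
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Propagation of chaos on an arbitrary graph]\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:init} there is a measurable function $\beta:I\to[0,1]$ with
\begin{equation}\label{eq:main}
\int_I\beta(u)^2\dd u\le C_0\,e^{28\kappa\|A\|T}\Big(\mathcal E_N(0)+(1+T\|A\|_2)^2\big(\Delta_N(\xi,w)+\Sigma_N(w)\big)\Big),
\end{equation}
where $C_0$ is universal, and with the following properties. Let $i_1,\dots,i_k$ be distinct particles, let $u_l\in I_{i_l}$, and put $\varepsilon^2=\sum_{l=1}^k\beta(u_l)^2$.
\begin{enumerate}
\item[(i)] For every $(\mathcal Y_t)$-stopping time $\tau\le T$,
\[
\E_\PP\,\fd^2\big(\rho_{\tau,i_1\dots i_k},\ \gamma_{\tau,u_1}\otimes\dots\otimes\gamma_{\tau,u_k}\big)\le\varepsilon^2.
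\]
In particular $\sup_{t\le T}\mathcal E_N(t)\le\int_I\beta^2$.
\item[(ii)] The law of $(Y^{i_1},\dots,Y^{i_k})$ under $\PP$ differs from $\PP_{u_1}\otimes\dots\otimes\PP_{u_k}$ by at most $\varepsilon$ on every event.
\item[(iii)] In the homodyne case, the displayed bound in \emph{(i)} also holds with $\bar\gamma$ in place of $\gamma$ and $C(T,\|L\|)\,\varepsilon^2$ in place of $\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the function $\beta$.}
Put $B_t(u)=b_0(u)+2\int_0^tg_s(u)\,\dd s$. Lemmas~\ref{lem:ito} and~\ref{lem:comm} with a deterministic time give
\[
b_t^2\le b_0^2+4\int_0^tb_sg_s\,\dd s.
\]
After adding $\delta>0$ to the right-hand side, its square root has derivative at most $2g_t$. Letting $\delta\to0$ yields $b_t\le B_t$. For a stopping time with finitely many values, the same lemmas now give
\begin{equation}\label{eq:rtau}
\E_\QQ\|r_{\tau,u}\|^2\le b_0(u)^2+4\int_0^TB_s(u)g_s(u)\,\dd s=B_T(u)^2.
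\end{equation}
Put $\beta_t=1\wedge B_t$ and $\beta=\beta_T$. Since $b_t\le\beta_t$,
\begin{equation}\label{eq:beta}
\beta_t\le b_0+1\wedge\Big(2\int_0^T\Big\|\sum_jD_jy_{s,j}\Big\|\dd s\Big)+1\wedge\big(6T\|A\|_2\nu\big)+14\|A\|\int_0^t\mathcal T_{|w|}\beta_s\,\dd s.
\end{equation}
By \eqref{eq:y}, we can write $y_{\cdot,j}=\sqrt T\|A\|_2\,z_j$ with $z_j$ in the unit ball of the Hilbert space $L^2([0,T];\bigoplus\mathcal K)$. The Cauchy--Schwarz inequality gives
\[
\int_0^T\Big\|\sum_jD_j(u)y_{s,j}\Big\|\dd s\le T\|A\|_2\Big\|\sum_jD_j(u)z_j\Big\|.
\]
Take $L^2(I)$ norms in \eqref{eq:beta}, and apply \eqref{eq:b0} and Lemma~\ref{lem:GT}:
\[
\|\beta_t\|_{L^2}\le\sqrt{2\mathcal E_N(0)}+(1+6T\|A\|_2)\big(\sqrt{K\Delta_N}+\sqrt{\Sigma_N}\big)+14\kappa\|A\|\int_0^t\|\beta_s\|_{L^2}\,\dd s.
\]
Gr\"onwall's lemma proves \eqref{eq:main}.

\emph{Step 2: conditional states.}
Fix $t$ and a value $Y$ of all the records. As a function of the unobserved noises, $x=\Psi_t(Y,\cdot)$ is a vector in $\KK_Z^{\otimes N}\otimes\KK_0$. Here $\KK_Z$ is the space of square-integrable $\HH\otimes\HH$-valued functions of one path $Z$. The reduced operator of $x$ on the physical factors is $\varrho_t$.

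Let $\Pi_l$ be the projection, in the factor $i_l$, onto the span of $\varphi_{t,u_l}(Y^{i_l},\cdot)$. The vector $(p_{t,u_l}\Psi_t)(Y,\cdot)$ lies in the range of $\Pi_l$, so $\|x-\Pi_lx\|^2\le\E_Z\|r_{t,u_l}\|^2$. By \eqref{eq:rep}, the reduced operator of $\Pi_1\cdots\Pi_kx$ on the physical factors $i_1,\dots,i_k$ is a multiple, possibly zero, of $\bigotimes_l\gamma_{t,u_l}$. The projections commute, so \eqref{eq:F2} gives, $\QQ$-almost surely,
\[
\tr(\varrho_t)\,\fd^2\Big(\rho_{t,i_1\dots i_k},\bigotimes_l\gamma_{t,u_l}\Big)\le\|x-\Pi_1\cdots\Pi_kx\|^2\le\sum_l\E_Z\|r_{t,u_l}\|^2.
\]
Let $\tau$ take finitely many values. The density of $\PP$ on $\mathcal Y_\tau$ is $\tr\varrho_\tau$. By \eqref{eq:rtau}, the expectation in (i) is therefore at most $\sum_lB_T(u_l)^2$. It is also at most $1$, hence at most $\varepsilon^2$. A general $\tau$ is a decreasing limit of such stopping times, and (i) follows by right-continuity and bounded convergence.

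\emph{Step 3: records.}
We have $\|\Psi_T-p_{T,u_1}\cdots p_{T,u_k}\Psi_T\|^2\le\sum_lb_T(u_l)^2\le\varepsilon^2$. By \eqref{eq:F2} and \eqref{eq:F1}, the reduced operator of $\Psi_T$ on these $k$ copies of $\KK$ is within $2\varepsilon$, in trace norm, of the pure state $\bigotimes_l\varphi_{T,u_l}$. The indicator of an event of the $k$ records acts as a projection on $\KK^{\otimes k}$. Its expectations in the two states thus differ by at most $\varepsilon$, which is (ii).

\emph{Step 4: innovations.}
Let $u\in I_i$. By the proof of Theorem~\ref{thm:wp}, the processes $\gamma_{\cdot,u}$ and $\bar\gamma_{\cdot,u}$ are the two filters of Lemma~\ref{lem:drift} for $W=W^i$, $\theta_s=\tr\mathcal R(\rho_{s,i})$ and $\theta'_s=\tr\mathcal R(\bar\gamma_{s,u})$. By \eqref{eq:F1},
\[
|\theta_s-\theta_s'|\le4\|L\|\big(\fd(\rho_{s,i},\gamma_{s,u})+\fd(\gamma_{s,u},\bar\gamma_{s,u})\big).
\]
The lemma, part (i) and Gr\"onwall's lemma give $\E_\PP\,\fd^2(\gamma_{t,u},\bar\gamma_{t,u})\le C\beta(u)^2$ for $t\le T$. A second application of the lemma gives the same bound at a stopping time. Now (iii) follows from (i) and \eqref{eq:F3}.
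\end{proof}

\begin{remark}\label{rem:sup}
Apply (i) at the first time the distance $\fd$ exceeds $\lambda$. This gives $\PP(\sup_t\fd>\lambda)\le\varepsilon^2/\lambda^2$, and integrating in $\lambda$ yields
\[
\E_\PP\sup_{t\le T}\Big\|\rho_{t,i_1\dots i_k}-\bigotimes_l\gamma_{t,u_l}\Big\|_1\le4\varepsilon.
\]
\end{remark}

\subsection{The lower bound and a characterization}

We use an observed Ising model like the one in \cite[Section~6]{AACG}:
\begin{equation}\label{eq:ising}
\HH=\mathbb C^2,\quad\tilde H=0,\quad L=\sigma_z,\quad A=\sigma_z\otimes\sigma_z,\quad\eta=1,\quad\text{homodyne detection}.
\end{equation}
Let $\sigma_z|s\rangle=s|s\rangle$ for $s=\pm1$. Given $x\in[-1,1]^N$, put $\pi_j(s)=\frac12(1+sx_j/2)$ and $\psi_j=\sum_s\sqrt{\pi_j(s)}\,|s\rangle$. Start the particles from $\bigotimes_j\psi_j$, and let $\gamma_{0,u}$ be the pure state $\psi_{i(u)}$. Then $\mathcal E_N(0)=0$.

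\begin{theorem}[Sharpness for every graph]\label{thm:lower}
Let Assumption~\ref{as:graph} hold. In the model \eqref{eq:ising} we have $\bar\gamma=\gamma$, and for every $x\in[-1,1]^N$,
\begin{equation}\label{eq:lower}
\sup_{t\le T}\int_I\E_\PP\|\rho_{t,i(u)}-\gamma_{t,u}\|_1^2\,\dd u\ge c\Big(\int_I1\wedge|D(u)\cdot x|^2\dd u+\Sigma_N(w^N)\Big).
\end{equation}
For a suitable $x$, the left-hand side and $\sup_{t\le T}\mathcal E_N(t)$ are both at least $c\big(\Delta_N(\xi,w)+\Sigma_N(w)\big)$. The constants $c>0$ depend only on $T$.
\end{theorem}

\begin{proof}
\emph{Step 1: an explicit formula.}
All operators are diagonal, so $\tr(\sigma_zm_{t,v})$ is constant in time. Thus $h_{t,u}=\lambda(u)\sigma_z$ with $\lambda(u)=\frac12\sum_jw_j(u)x_j$. No auxiliary factors are needed, and \eqref{eq:Psi} is solved by
\[
\Psi_t(s_1,\dots,s_N)=\exp\Big(-\frac{\ii t}N\sum_{j<l}\xi_{jl}s_js_l\Big)\prod_j\sqrt{\pi_j(s_j)}\,e^{s_jY^j_t-t}.
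\]
It follows that under $\PP$ the records can be realized as $Y^j_t=\tilde W^j_t+2s_jt$, with independent spins $s_j\sim\pi_j$ and independent Wiener processes $\tilde W^j$. Fix $u\in I_i$ and put
\[
\hat s_{t,j}=\E[s_j\mid\mathcal Y_t],\qquad X=\frac1N\sum_j\xi_{ij}s_j-\lambda(u).
\]
The matrices $\rho_{t,i}$ and $\gamma_{t,u}$ have the same diagonal, namely $\frac12(1\pm\hat s_{t,i})$. They therefore have the same innovation, and $\bar\gamma=\gamma$ by pathwise uniqueness. Their off-diagonal entries are
\[
\tfrac12\sqrt{1-\hat s_{t,i}^2}\;e^{-2\ii t\lambda(u)}\,\E[e^{-2\ii tX}\mid\mathcal Y_t]\qquad\text{and}\qquad\tfrac12\sqrt{1-\hat s_{t,i}^2}\;e^{-2\ii t\lambda(u)}.
\]
Since $\xi_{ii}=0$, the conditional expectation is independent of $Y^i$. By Bayes' formula,
\[
\E\sqrt{1-\hat s_{t,i}^2}=2\sqrt{\pi_i(1)\pi_i(-1)}\,e^{-2t}\ge\tfrac{\sqrt3}2e^{-2t}.
\]
Consequently
\begin{equation}\label{eq:f}
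\E\|\rho_{t,i}-\gamma_{t,u}\|_1^2\ge\tfrac34e^{-4t}f(t)^2,\qquad f(t):=\big\|1-\E[e^{2\ii tX}\mid\mathcal Y_t]\big\|_{L^2}.
\end{equation}

\emph{Step 2: moments.}
Let $\mathsf v=\E X^2$. Since $\E X=\frac12D(u)\cdot x$ and $\Var s_j\ge\frac34$,
\begin{equation}\label{eq:v}
\mathsf v\ge\tfrac14|D(u)\cdot x|^2+\tfrac34N^{-2}\sum_j\xi_{ij}^2.
\end{equation}
By independence and $|s_j-\E s_j|\le\frac32$,
\[
\E(X-\E X)^4\le3(\Var X)^2+\tfrac94\max_j(\xi_{ij}/N)^2\Var X\le6(\Var X)^2.
\]
Hence $\E X^4\le48\mathsf v^2$. Furthermore,
\[
\Var\hat s_{t,j}\ge\frac{\operatorname{Cov}(s_j,Y^j_t)^2}{\Var Y^j_t}=\frac{4t(\Var s_j)^2}{1+4t\Var s_j}\ge\frac{3t}{1+3t}\Var s_j,
\]
so that $\|\E[X\mid\mathcal Y_t]\|_{L^2}^2\ge\frac{3t}{1+3t}\mathsf v$.

\emph{Step 3: a lower bound on $f$.}
We claim that $\int_0^Tf(t)^2\dd t\ge c\,(1\wedge\mathsf v)$. From $|e^{\ii y}-1-\ii y|\le y^2/2$ and Step~2,
\[
f(t)\ge2t\sqrt{\frac{3t}{1+3t}}\sqrt{\mathsf v}-14t^2\mathsf v.
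\]
So there is $\mathsf v_0=\mathsf v_0(T)>0$ such that $f\ge c\sqrt{\mathsf v}$ on $[T/2,T]$ whenever $\mathsf v\le\mathsf v_0$. If $\mathsf v>\mathsf v_0$, use instead $f(t)\ge\E(1-\cos2tX)$, which gives
\[
\frac1T\int_0^Tf(t)\,\dd t\ge\E\Big(1-\frac{\sin2TX}{2TX}\Big)\ge c\,\E(1\wedge X^2).
\]
By the Paley--Zygmund inequality, $X^2\ge\mathsf v/2$ with probability at least $1/192$. The last expression is thus bounded below in terms of $T$ alone, and the claim follows.

\emph{Step 4: conclusion.}
Integrate \eqref{eq:f} in $t$ and $u$, and use the claim with \eqref{eq:v}. This proves \eqref{eq:lower}. Next, Lemma~\ref{lem:GT} with orthonormal vectors gives $\int_I1\wedge\sum_jD_j^2\le K\Delta_N$. Hence $\Sigma_N(w)\le2\Sigma_N(w^N)+2K\Delta_N$. Choosing $x$ to attain $\Delta_N$ and using \eqref{eq:F1} proves the last assertion.
\end{proof}

Let $(\xi^N)$ be a sequence of matrices as in Assumption~\ref{as:graph}. We say that \emph{chaos propagates uniformly towards $w$} if $\sup_{t\le T}\mathcal E_N(t)\to0$ for every model satisfying Assumption~\ref{as:model} and every sequence of initial data satisfying Assumption~\ref{as:init} with $\mathcal E_N(0)\to0$. Here both $\rho_0^N$ and the profile $\gamma_{0,\cdot}$ may depend on $N$.

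\begin{corollary}[Characterization]\label{cor:iff}
Let $w$ be admissible. Chaos propagates uniformly towards $w$ if and only if $\Delta_N(\xi^N,w)\to0$. If the degree functions $u\mapsto\int_I|w^N(u,v)|\dd v$ are uniformly integrable, this holds if and only if $\|w^N-w\|_\square\to0$.
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{thm:main} and~\ref{thm:lower}, since $\Sigma_N(w)\to0$. By \eqref{eq:basic}, convergence in cut norm implies $\Delta_N\to0$.

For the converse, put $\bar w^N(u,v)=Nw_{i(v)}(u)$, so that $\bar w^N\to w$ in $L^1$. The functions $d_N(u)=\int_I(|w^N|+|w|)(u,v)\,\dd v$ are uniformly integrable, and $|D(u)\cdot x|\le d_N(u)$. For $\lambda\ge1$,
\[
\|w^N-\bar w^N\|_\square\le\max_x\int_I|D(u)\cdot x|\,\dd u\le\lambda\sqrt{\Delta_N}+\int_{\{d_N>\lambda\}}d_N.
\]
Let $N\to\infty$ and then $\lambda\to\infty$.
\end{proof}

Without uniform integrability, convergence in cut norm is not necessary. Changing the weight of a single edge can make the cut norm arbitrarily large, but it changes $\Delta_N$ by at most $2/N$.

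\section{Applications}\label{sec:app}

Assumptions~\ref{as:model} and~\ref{as:init} are in force in this section.

\subsection{Sparse random graphs}

Let $\bar\xi$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal, and let $\mathfrak p\in[1/N,1]$. For $i<j$, let $a_{ij}=a_{ji}$ be independent Bernoulli variables with means $\mathfrak p\bar\xi_{ij}$. Put $\xi_{ij}=a_{ij}/\mathfrak p$ and $\xi_{ii}=0$. This is the percolation model suggested in \cite[Section~7]{AACG}. We write $\mathbf E$ for the expectation over the graph.

\begin{proposition}\label{prop:sparse}
There is a universal constant $C$ such that, for every admissible $w$,
\[
\mathbf E\,\Delta_N(\xi,w)\le3\Delta_N(\bar\xi,w)+\frac C{N\mathfrak p},\qquad\mathbf E\,\Sigma_N(w^N)\ge\frac1{2N\mathfrak p}\cdot\frac1{N^2}\sum_{i,j}\bar\xi_{ij}.
\]
\end{proposition}

\begin{proof}
Put $d=N\mathfrak p$ and $J_i(x)=d^{-1}\sum_{j>i}(a_{ij}-\mathbf Ea_{ij})x_j$. Let $\phi(s)=s^2$ for $|s|\le1$ and $\phi(s)=2|s|-1$ otherwise. This function is convex and dominates $1\wedge s^2$. By Bernstein's inequality, the probability that $|J_i(x)|\ge s$ is at most
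\[
2\exp\Big(-\frac{ds^2}{2(1+s/3)}\Big)\le2e^{-d\phi(s)/6}.
\]
Hence $\mathbf E\,e^{d\phi(J_i(x))/12}\le3$. The variables $J_i(x)$ are independent, and by convexity $\sum_i\phi(J_i(x))$ is maximal at a vertex of the cube. Jensen's inequality therefore gives
\[
\mathbf E\max_x\frac1N\sum_i\phi(J_i(x))\le\frac{12}{Nd}\log(2^N3^N)=\frac{12\log6}d.
\]
The sums over $j<i$ obey the same bound. Now $D(u)\cdot x$ is the sum of these two terms and of the corresponding quantity for $\bar\xi$. This proves the first estimate.

For the second, put $\zeta_i=d^{-2}\sum_ja_{ij}$, so that $\Sigma_N(w^N)=\frac1N\sum_i1\wedge\zeta_i$. We have $\mathbf E\zeta_i=(Nd)^{-1}\sum_j\bar\xi_{ij}\le1$ and $\mathbf E\zeta_i^2\le2\mathbf E\zeta_i$. Use $1\wedge\zeta\ge\zeta-\zeta^2/4$.
\end{proof}

Thus, if $\mathcal E_N(0)\to0$, the expected error tends to zero as soon as $N\mathfrak p\to\infty$ and the step kernels of $\bar\xi$ converge to $w$ in cut norm. For a rate, let $w\not\equiv0$ be a graphon that is Lipschitz, or constant on blocks made of cells $I_i\times I_j$. For $i\ne j$ let $\bar\xi_{ij}$ be its value at the centre of $I_i\times I_j$. Then $\Delta_N(\bar\xi,w)=O(N^{-2})$, and for data with $\mathcal E_N(0)=0$ we obtain
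\[
\mathbf E\sup_{t\le T}\mathcal E_N(t)\le\frac C{N\mathfrak p}.
\]
By \eqref{eq:lower} with $x=0$, this rate is attained for large $N$ even when all particles start in the same state. For $\mathfrak p=1$ it shows that $1/N$ is the optimal rate in the blockwise setting of \cite{AACG}.

\subsection{Regular graphs and power-law chains}

The constants in Theorem~\ref{thm:main} depend on $w$ only through $\kappa$, so we may take $w=w^N$. Let $\xi$ be $N/d$ times the adjacency matrix of any $d$-regular graph. Then $\kappa=1$, $\Delta_N=0$ and $\Sigma_N=1/d$. For a product of identical initial states, uniqueness shows that \eqref{eq:m} reduces to the homogeneous mean-field equation. The error is at most $C/d$, and the Ising model attains this order. No expansion property of the graph is required.

Next let $0<\alpha<1$, $w(u,v)=|u-v|^{-\alpha}$ and $\xi_{ij}=|(i-j)/N|^{-\alpha}$ for $i\ne j$. The kernel is admissible by Schur's test. For $u\in I_i$ and $n=|i-j|$,
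\[
w_j(u)\asymp N^{\alpha-1}(1+n)^{-\alpha},\qquad|D_j(u)|\le CN^{\alpha-1}(1+n)^{-1-\alpha}.
\]
Hence $\Delta_N\le CN^{2\alpha-2}$ and $\Sigma_N\asymp N^{2\alpha-2}\sum_{n=1}^Nn^{-2\alpha}$. For data with $\mathcal E_N(0)=0$, the optimal rate is therefore
\[
N^{-1}\ \text{ if }\alpha<\tfrac12,\qquad N^{-1}\log N\ \text{ if }\alpha=\tfrac12,\qquad N^{2\alpha-2}\ \text{ if }\alpha>\tfrac12.
\]

\section{Conclusion and perspectives}\label{sec:end}

For Hilbert--Schmidt interactions, the worst-case error of the graphon filtering approximation on a finite time interval has order $\Delta_N+\Sigma_N$, whatever the weighted graph. The lower bound is a worst case over models and initial data, and a particular model may do better. Two questions remain open here. The first is which functional of the graph plays the role of $\Delta_N$ for a general bounded interaction in infinite dimension, where the vectors \eqref{eq:y} need not exist. The second is under which conditions on the dissipation the constants can be chosen independently of $T$.

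\appendix

\section{The truncated Grothendieck inequality}\label{app:GT}

\begin{proof}[Proof of Lemma~\ref{lem:GT}]
Denote the maximum on the right-hand side by $\Delta$, and Lebesgue measure by $|\cdot|$. We may regard the Hilbert space as real.

\emph{Step 1: an exceptional set.}
For $m\ge1$ and $x\in[-1,1]^N$ let $E_m(x)=\{u:|D(u)\cdot x|\ge4^m\}$. Go through the pairs $(m,n)$, with $m\ge1$ and $1\le n\le2^m$, in lexicographic order. At each stage consider the measure of the part of $E_m(x)$ not covered by the sets chosen earlier. Choose $x^{m,n}\in[-1,1]^N$ for which this measure is at least half of its supremum over $x$. Let $E=\bigcup_{m,n}E_m(x^{m,n})$.

With independent uniform signs $\epsilon_{m,n}$, put $X=\sum_{m,n}\epsilon_{m,n}4^{-m}x^{m,n}$. This vector lies in $[-1,1]^N$, because $\sum_m2^m4^{-m}=1$. If $u\in E$, one of the terms of $D(u)\cdot X$ has modulus at least $1$. Conditioning on the other signs shows that $|D(u)\cdot X|\ge1$ with probability at least $\frac12$. Integrating in $u$ gives
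\[
|E|\le2\Delta.
\]
The newly covered parts are disjoint, so one of the $2^m$ parts at level $m$ has measure at most $2^{1-m}\Delta$. By the rule of choice,
\[
|E_m(x)\setminus E|\le2^{2-m}\Delta\qquad\text{for all }m\ge1,\ x\in[-1,1]^N.
\]
Let $f(s)=\min(s^2,s^{1/4})$ for $s\ge0$. Splitting according to $s<4$ and $4^m\le s<4^{m+1}$, we obtain for every $x\in[-1,1]^N$
\begin{equation}\label{eq:scalar}
\int_{I\setminus E}f(|D(u)\cdot x|)\,\dd u\le\sqrt2\,\Delta+\sum_{m\ge1}2^{(m+1)/2}\,2^{2-m}\Delta\le16\Delta.
\end{equation}

\emph{Step 2: from scalars to vectors.}
Let $\Gamma$ be the supremum of $\int_{I\setminus E}f(\|\sum_jD_jz_j\|)\,\dd u$ over all families $(z_j)$ in the unit ball of a real Hilbert space. It is finite because $f(s)\le s$. The function $f$ is increasing, $s\mapsto f(\sqrt s)$ is concave, and
\[
f(\lambda s)\le\max(\lambda^2,\lambda^{1/4})f(s),\qquad f(s+s')\le4f(s)+4f(s').
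\]
Given $(z_j)$, let $g$ be a centred Gaussian vector with covariance $\langle z_j,z_l\rangle$. Put $a=2^{21}$, $g_j'=g_j\mathbf 1_{\{|g_j|\le a\}}$ and $g_j''=g_j-g_j'$. Then $\|g_j''\|_{L^2}^2\le\E g_j^4/a^2\le2^{-40}$.

The variable $D(u)\cdot g$ is Gaussian with standard deviation $\|\sum_jD_j(u)z_j\|$. Its modulus is at least this value with probability at least $\frac14$. Using also Jensen's inequality, we get
\[
f\Big(\Big\|\sum_jD_jz_j\Big\|\Big)\le4\,\E f(|D\cdot g|)\le16\,\E f(|D\cdot g'|)+16\,f\Big(\Big\|\sum_jD_jg_j''\Big\|_{L^2}\Big).
\]
Integrate over $I\setminus E$. Apply \eqref{eq:scalar} to $g'/a$, and the definition of $\Gamma$ to the vectors $2^{20}g''_j$. This gives
\[
\Gamma\le256a^2\Delta+16\cdot2^{-5}\,\Gamma,
\]
so $\Gamma\le512a^2\Delta$. Since $1\wedge s^2\le f(s)$ and $|E|\le2\Delta$, the lemma holds with $K=2+512a^2$.
\end{proof}

\section{Dependence of the filter on the drift of the record}\label{app:drift}

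\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Adjoin an independent Wiener process $Z$, and let $\varphi$ solve \eqref{eq:vec} driven by $(Y,Z)$. By Girsanov's theorem, \eqref{eq:rep} remains valid. Put $n_t=\tr\vartheta_t$ and $a_t=\operatorname{Re}\tr(\ell\gamma_t[Y])$. Then $|a_t|\le\|L\|$ and $\dd n_t=2a_tn_t\,\dd Y_t$, so $n_t>0$.

The vector $\psi_t=n_t^{-1/2}\varphi_t$ satisfies $\E_Z\|\psi_t\|^2=1$, and as an element of $\KK_Z$ it purifies $\gamma_t[Y]$. It\^o's formula gives
\[
\dd\psi_t=\big(-\ii(\tilde H+h_t)+\Theta(a_t,\theta_t)\big)\psi_t\,\dd t+(\ell-a_t)\psi_t\,\dd W_t+R'\psi_t\,\dd Z_t,
\]
where
\[
\Theta(a,\theta)=-\tfrac12L^\dagger L+\tfrac32a^2-a\ell+\theta(\ell-a).
\]
On the range of $(a,\theta)$, the map $\Theta$ is bounded and Lipschitz, with constants depending only on $\|L\|$.

Define $\psi'$ and $a'$ from $Y'$ in the same way, and put $\delta=\psi-\psi'$. The Hamiltonian term does not contribute to $\dd\|\delta_t\|^2$. The drift of $\|\delta_t\|^2$ is therefore at most
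\[
C\|\delta_t\|^2+C\big(|a_t-a_t'|^2+|\theta_t-\theta'_t|^2\big)\|\psi_t'\|^2.
\]
The scalars $a,a',\theta,\theta'$ do not depend on $Z$. Moreover $\E_Z\|\psi'_t\|^2=1$ and $|a_t-a'_t|^2\le4\|L\|^2\E_Z\|\delta_t\|^2$. All coefficients are bounded, so the stochastic integrals are martingales. For a stopping time $\tau\le t$ we get
\[
\E\|\delta_\tau\|^2\le C\int_0^t\big(\E\|\delta_s\|^2+\E|\theta_s-\theta_s'|^2\big)\dd s.
\]
Apply Gr\"onwall's lemma with deterministic $\tau$, and substitute the result back into this inequality. This bounds $\E\|\delta_\tau\|^2$ by $C\int_0^t\E|\theta_s-\theta'_s|^2\dd s$. Finally, $\fd^2(\gamma_\tau[Y],\gamma_\tau[Y'])\le\E_Z\|\delta_\tau\|^2$ by \eqref{eq:F2}.
\end{proof}

\end{document}
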